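# Corrected scores from complex combinations of replicates, and the smallest bias attainable without an error model

Claude

*Autonomous unpublished manuscript*

**Abstract:** Monte Carlo corrected scores add simulated imaginary noise to a covariate measured with normal error. We ask whether replicates can supply the imaginary part when there is no error model. Each subject has $R$ conditionally independent and identically distributed measurements. Their errors have mean zero and exponential tails of scale $\sigma$, and otherwise follow an arbitrary subject-specific law. For a criterion that is entire of exponential type in the covariate, one evaluation at a fixed complex combination of the replicates has bias of order $\sigma^{R+1}$. In partially linear logistic and log-linear models with bounded covariates and nondifferential errors, combinations built from the zeros of Bessel polynomials reduce the bias to order $\sigma^{2R}$. For $R\ge2$, both corrections are exact when the errors are normal. Under regularity conditions and for small $\sigma^2/R$, we find the minimax rate for the logistic slope. It is $n^{-1/2}+\sigma^{2R}R^{-2R}$ for nondifferential errors and $n^{-1/2}+\sigma^{R+1}R^{-2R}$ for general errors, up to a factor exponential in $R$ in the second term. For a scalar covariate and bounded nondifferential errors, the optimal bias exponent $2R$ extends to smooth odds functions with nonvanishing Hankel determinants.

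**AMS subject classifications:** Primary 62G08; secondary 62G20, 41A21.

**Keywords and phrases:** Bessel polynomials, corrected score, measurement error, minimax rate, replicates, semiparametric regression.

## 1. Introduction

The corrected scores of Novick and Stefanski [15] are computed by evaluating a score at $W+\iota V$. Here $W$ is a mismeasured covariate, $\iota=\sqrt{-1}$, and $V$ is a simulated copy of the normal measurement error. Maity and Apanasovich [14] carried this device over to semiparametric regression. They use replicates only to estimate a common error covariance matrix, although the error variances in their dosimetry example change from subject to subject. The logistic model falls outside their theory because its score has poles.

This suggests two questions. Can the replicates themselves provide the imaginary part, so that no error law has to be specified or shared between subjects? If so, how much of the bias can $R$ replicates remove?

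For normal errors, Stefanski, Novick and Devanarayan [16] obtained exact complex corrections from replicates. Work on other errors mostly pools information across subjects. Huang and Wang [11] treat logistic regression with a common unknown error law. Woolsey and Huang [17] use hypercomplex constants, computed from the moments of a common law, to cancel bias terms up to order four. Evdokimov and Zeleneev [7] reach any fixed order by treating error moments as parameters, and their main theorem takes the errors to be independent of the other variables. Hu and Schennach [10] allow dependence on the covariate under injectivity conditions, which we do not impose.

Within one subject, the task resembles estimation of a smooth function of a mean. The available tools there are Taylor series, the jackknife, the bootstrap and polynomial approximation [4, 5, 12]; see [6] for a use of polynomial approximation in regression on noisy estimates. With $R$ observations they point to a bias of order $\sigma^{R+1}$. We attain that order by one complex evaluation of the score, with no derivatives in the covariate. Our main finding is that a regression model permits a much smaller bias. The optimal orders are as follows.

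| Setting | Assumption | Bias term |
|---|---|---|
| I | The parameter is defined by a criterion function | $\delta_{\rm I}(c)=c^R\sigma^{R+1}R^{-R}$ |
| II | A logistic or log-linear model holds | $\delta_{\rm II}(c)=c^R\sigma^{R+1}R^{-2R}$ |
| III | As in II, and the errors are nondifferential | $\delta_{\rm III}(c)=c^R\sigma^{2R}R^{-2R}$ |

The upper bounds require the conditions of Appendix A and small $\sigma^2/R$. The lower bounds have a smaller $c$. They apply to all estimators, for the Poisson criterion in Setting I and the logistic model in Settings II and III. To our knowledge, these corrections and the sharp exponent $2R$ are new.

Several ingredients are classical. For zeros of the truncated exponential series see [1], and for zeros of Bessel polynomials see [2, 9]. The former also serve as complex step sizes for differential equations [8]. The symmetric residual in Section 3 goes back to Buzas [3], and our lower bounds use a version of the duality between approximation and moment matching [4].

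Section 2 treats a general criterion. Section 3 treats logistic and log-linear models and gives the lower bounds. Section 4 considers other regression functions, and Section 5 is a discussion. Conditions and proofs are in the appendices.

## 2. Methodology

The subjects are independent copies of $(Y,X,Z,P)$, where $X\in\mathbb R^p$, $Z\in[0,1]$, and $P$ is a random probability law on $\mathbb R^p$. We observe $Y$, $Z$ and $W_r=X+U_r$ for $r=1,\dots,R$. Given $(Y,X,Z,P)$, the errors $U_r$ are independent with law $P$, and

$$\int u\,dP(u)=0,\qquad \int e^{|u|/\sigma}\,dP(u)\le2,\qquad 0<\sigma\le1. \tag{2.1}$$

Write $E_*$ for expectation given $(Y,X,Z,P)$, and $\overline W$ for the mean of the replicates. The errors are *nondifferential* if $P$ and $Y$ are independent given $(X,Z)$. This is assumed only where stated.

Let $\gamma=(\mathcal B,\theta)$, let $\mathcal L(Y,X,\gamma)$ be a criterion, and put $\psi=\nabla_\gamma\mathcal L$, with components $\psi_{\mathcal B}$ and $\psi_\theta$. As in [13, 14], the true value $\gamma_0(Z)=(\mathcal B_0,\theta_0(Z))$ satisfies $E[\psi\{Y,X,\gamma_0(Z)\}\mid Z]=0$.

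### 2.1. A complex combination of the replicates

Define complex weights $\omega_r$ and a complex covariate $\widetilde W$ by

$$\prod_{r=1}^R(1+\omega_rt)=\sum_{k=0}^R\frac{t^k}{k!},\qquad \widetilde W=\sum_{r=1}^R\omega_rW_r. \tag{2.2}$$

**Theorem 2.1.** *Let $f$ be entire on $\mathbb C^p$, with $|f(X+\zeta)|\le Fe^{\tau|\zeta|}$ for all $\zeta\in\mathbb C^p$.*

*(a) If $f$ is a polynomial of degree at most $R$, then $E_*f(\widetilde W)=f(X)$. Up to their order, no other weights have this property for every $X$ and $P$.*

*(b) If $44\tau\sigma\le R$, then $|E_*f(\widetilde W)-f(X)|\le2F(22\tau\sigma/R)^{R+1}$.*

*(c) If $R\ge2$ and $P$ is a centered normal law, with any covariance matrix, then $E_*f(\widetilde W)=f(X)$.*

For $R=2$ we get $\widetilde W=\overline W+\iota(W_1-W_2)/2$, the normal-theory correction of [16]. For general $R$, our corrected score in Setting I is

$$\Psi(\gamma)=\operatorname{Re}\psi(Y,\widetilde W,\gamma).$$

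### 2.2. Asymptotic properties

We use local linear fitting on a fixed grid. Divide $[0,1]$ into $J=\lceil n^{1/3}\rceil$ equal intervals $I_j$ with centers $z_j$. On $I_j$ put $G(z)=\{1,J(z-z_j)\}^{\rm T}$ and $\theta(z)=\alpha_j^{\rm T}G(z)$. Given a corrected score $\Psi$, solve

$$\sum_{i=1}^n\Psi_{i\mathcal B}\{\mathcal B,\theta(Z_i)\}=0,\qquad \sum_{i:Z_i\in I_j}G(Z_i)\Psi_{i\theta}\{\mathcal B,\theta(Z_i)\}=0\quad(j\le J) \tag{2.3}$$

for $v=(\mathcal B,\alpha_1,\dots,\alpha_J)$. Take the root nearest, in the norm $\|v\|=\max_j|(\mathcal B,\alpha_j)|$, to the naive fit that maximizes $\sum_i\mathcal L\{Y_i,\overline W_i,\mathcal B,\theta(Z_i)\}$.

Evaluating $\psi$ at the true $X$ and $\gamma_0(Z)$, define

$$\mathcal I(z)=-E(\nabla_\gamma\psi\mid Z=z),\qquad \theta_{\mathcal B}=-\mathcal I_{\mathcal B\theta}/\mathcal I_{\theta\theta},\qquad \mathcal V=-E(\mathcal I_{\mathcal{BB}}+\mathcal I_{\mathcal B\theta}\theta_{\mathcal B}^{\rm T}).$$

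All our estimators satisfy an expansion of the form

$$\widehat{\mathcal B}-\mathcal B_0=-\mathcal V^{-1}\frac1n\sum_{i=1}^n\{\psi_{i\mathcal B}+\theta_{\mathcal B}(Z_i)\psi_{i\theta}\}+O_p(\delta+\epsilon n^{-1/2}+n^{-2/3}). \tag{2.4}$$

Constants $c,c_0,C$ depend only on the dimensions and on the constant $K$ of Appendix A. Orders in probability are uniform over the laws allowed there, and over $R$ and $\sigma$, which may vary with $n$.

**Theorem 2.2.** *Assume A1, A2 and $\sigma^2/R\le c_0$. Then (2.4) holds with $\delta=\delta_{\rm I}(C)$ and $\epsilon=\sigma/\sqrt R$. If $R\ge2$ and $P$ is almost surely normal, it holds with $\delta=0$.*

**Remark 2.1.** The leading term of (2.4) is that of the estimator that sees $X$. If $\epsilon\to0$ and $\delta=o(n^{-1/2})$, only the error-free part $\mathcal F_1$ of the variance decomposition in [14, Remark 2.1] remains.

## 3. Special case: logistic and log-linear models

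Put $\eta=X^{\rm T}\mathcal B+\theta$ and $\mathbf X=(X^{\rm T},1)^{\rm T}$, and let $\eta_0$ be the true value of $\eta$. Suppose that

$$E(A\mid X,Z)=e^{\eta_0}E(B\mid X,Z). \tag{3.1}$$

With binary $Y$ and $(A,B)=(Y,1-Y)$, this is the partially linear logistic model. With $(A,B)=(Y,1)$, it is the log-linear mean model, which includes Poisson and Gamma regression. In this section the naive fit uses the concave criterion $-2(Ae^{-\eta/2}+Be^{\eta/2})$, whose score is

$$\psi=\mathbf X(Ae^{-\eta/2}-Be^{\eta/2}). \tag{3.2}$$

### 3.1. Nondifferential errors

Define a second set of weights $\nu_r$ by

$$\prod_{r=1}^R(1+\nu_rt)=q_R(t):=\sum_{k=0}^R\frac{(2R-k)!\,R!}{(2R)!\,k!\,(R-k)!}(2t)^k.$$

The numbers $-\nu_r$ are the zeros of the Bessel polynomial of degree $R$. Put

$$W^\circ=\sum_r\nu_rW_r,\qquad W^*=(2R-1)\sum_r\nu_r^2W_r,\qquad \eta^\circ=\mathcal B^{\rm T}W^\circ+\theta,$$

$$\Psi=\operatorname{Re}\left[\binom{W^*}{1}\left(Ae^{-\eta^\circ/2}-Be^{\eta^\circ/2}\right)\right]. \tag{3.3}$$

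**Theorem 3.1.** *Assume (3.1), A1, A3, nondifferential errors and $\sigma^2/R\le c_0$.*

*(a) At the true parameter, the score (3.3) satisfies $|E(\Psi\mid X,Z)|\le\delta_{\rm III}(C)$. Expansion (2.4) holds with $\psi$ from (3.2), $\delta=\delta_{\rm III}(C)$ and $\epsilon=\sigma/\sqrt R$. If $R\ge2$ and $P$ is almost surely normal, both statements hold with zero in place of $\delta_{\rm III}(C)$.*

*(b) Write $R=R_1+R_2$, with $\sigma^2/\min(R_1,R_2)\le c_0$. Compute (3.3) from $R_2$ replicates, and multiply it by $g(\bar\eta)$, where $\bar\eta$ is the linear predictor at the mean of the other $R_1$. Take $g(\eta)=\{2\cosh(\eta/2)\}^{-1}$, $e^{\eta/2}$ or $e^{-\eta/2}$ for logistic, Poisson or Gamma regression respectively. Then (2.4) holds with $\psi$ the error-free likelihood score, up to scale, and with $\delta=(C\sigma/R_2)^{2R_2}$ and $\epsilon=\sigma/\sqrt{\min(R_1,R_2)}$.*

**Remark 3.1.** For $R=2$ and $d=(W_1-W_2)/2$, the three combinations are

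$$\widetilde W=\overline W+\iota d,\qquad W^\circ=\overline W+\iota d/\sqrt3,\qquad W^*=\overline W+\iota\sqrt3\,d.$$

The two factors $\sqrt3$ remove the bias due to skewness and leave a bias of order $\sigma^4$. Theorem 3.3 shows that this order cannot be improved for the logistic slope. In part (b) of Theorem 3.1, the poles of the logistic score do no harm because $g$ is evaluated only at real points.

### 3.2. Errors that may depend on the response

Choose $R_*$, depending only on $K$, so that $e^{\eta/2}q_{R-1}(-\eta/2)\ge1/2$ whenever $R\ge R_*$ and $|\eta|\le K^2+K$. Appendix D shows that this is possible. Put $k=R-1$ if $R\ge R_*$ and $k=0$ otherwise, where $q_0=1$. Define

$$\psi(Y,X,\gamma)=\mathbf X\,q_k(-\eta/2)(A-Be^\eta),\qquad \Psi=\operatorname{Re}\psi(Y,\widetilde W,\gamma). \tag{3.4}$$

**Theorem 3.2.** *Assume (3.1), A1, A3 and $\sigma^2/R\le c_0$. For the scores (3.4), expansion (2.4) holds with $\delta=\delta_{\rm II}(C)$ and $\epsilon=\sigma/\sqrt R$.*

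### 3.3. Comparison with arbitrary estimators

**Theorem 3.3.** *Let $p=1$, and let $K$ exceed an absolute constant. Consider the Poisson criterion $Y\eta-e^\eta$ in Setting I, and the logistic model in Settings II and III. There is an absolute $c>0$ with the following property. For every $R\ge1$ and $\sigma\in(0,1]$, each setting contains two laws that*

- *satisfy the relevant conditions of Appendix A and have $|U_r|\le\sigma\log2$;*
- *give the same distribution of $(Y,Z,W_1,\dots,W_R)$;*
- *have slopes differing by at least $\delta_{\rm I}(c)$, $\delta_{\rm II}(c)$ or $\delta_{\rm III}(c)$ respectively.*

*In Setting I the errors can be taken to be nondifferential.*

Under one of the two laws, any estimator misses by half this difference with probability at least $1/2$. An error-free parametric submodel gives the usual lower bound $n^{-1/2}$. So, when $\sigma^2/R\le c_0$, the minimax rate in probability lies between $n^{-1/2}+\delta(c)$ and $n^{-1/2}+\delta(C)$ in each of the three problems. Comparing $\delta$ with $n^{-1/2}$ gives the following.

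**Corollary 3.4.** *Consider the three problems of Theorem 3.3.*

*(a) Fix $R$ and let $\sigma\to0$. Uniform root-$n$ estimation is possible in Settings I and II if and only if $\sigma=O(n^{-1/(2R+2)})$. In Setting III it is possible if and only if $\sigma=O(n^{-1/(4R)})$.*

*(b) Fix $\sigma$ and let $R\sim\kappa\log n/\log\log n$. Uniform root-$n$ estimation is possible for $\kappa>\kappa_*$ and impossible for $\kappa<\kappa_*$. Here $\kappa_*=1/2$ in Setting I, and $\kappa_*=1/4$ in Settings II and III.*

In Setting III with $\kappa>1/4$, Theorem 3.1(b) with $R_1=\lceil\sqrt R\rceil$ also attains the error-free efficient variance.

## 4. Other regression functions

The exponent $2R$ is not special to the exponential function. Let $X\in[0,1]$, omit $Z$, and suppose that $E(A\mid X)=m(X)E(B\mid X)$. Here $m$ is positive and infinitely differentiable near $[0,1]$. Put

$$m_k=m^{(k)}/k!,\qquad H_k(x)=\det\{m_{i+j-1}(x)\}_{i,j=1}^k,\qquad H_0=1.$$

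**Theorem 4.1.** *Fix $R$. Consider nondifferential mean-zero errors with $|U_r|\le\sigma$, and let $\sigma\to0$.*

*(a) Suppose that $H_{R-1}H_R$ has no zero in $[0,1]$. For every $g$ that is smooth near $[0,1]$, there are functions $\mathsf a,\mathsf b$ of the replicates such that, uniformly,*

$$\mathsf b=g(X)+O(\sigma),\qquad \mathsf a=g(X)m(X)+O(\sigma),\qquad E(A\mathsf b-B\mathsf a\mid X)=O(\sigma^{2R}).$$

*(b) Suppose that $H_RH_{R+1}$ has no zero in $[0,1]$ and that $Y$ is binary with odds $m$. There is $c>0$, depending on $m$ and $R$, such that the following holds for small $\sigma$. For every continuous $\widetilde m$ with $\|\widetilde m-m\|_\infty\le c\sigma^{2R}$, there is a constant $\kappa>0$ such that the odds $m$ and $\kappa\widetilde m$ give the same observed distribution, under suitable laws of $X$ and of the errors.*

Up to a constant factor, $H_k$ is the Wronskian of the functions $x^j$ and $x^jm(x)$, $0\le j<k$. Its zeros are therefore isolated when $m$ is analytic and not rational. For $m=1+\rho e^x$ with $\rho>0$, $H_k$ is a constant multiple of $e^{kx}$ and has no zeros. This is the excess relative risk form used in [14, Section 5].

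## 5. Discussion

Replicates can replace both the simulated noise and the error model in a corrected score. In the logistic model, a correct regression function doubles the exponent of $R$ in the bias. Nondifferential errors then raise the exponent of $\sigma$ from $R+1$ to $2R$.

The results have limits. The base $c$ in the bias terms is not determined, and no numerical study is reported. The lower bounds do not cover fully specified Poisson or Gamma likelihoods, in which the response carries more information about $X$. Theorem 4.1(a) constructs estimating functions but does not analyze the resulting estimators.

## Appendix A: Conditions and assumptions

Condition (2.1) is always assumed in Sections 2 and 3.

**A1.** The density of $Z$ lies in $[1/K,K]$. The quantities $|\mathcal B_0|$, $|\theta_0|$, $|\theta_0'|$ and $|\theta_0''|$ are at most $K$.

**A2.** For real $x$, the criterion $\mathcal L(Y,x,\gamma)$ is real and concave in $\gamma$. For $x\in\mathbb C^p$ and $|\gamma-\gamma_0(Z)|\le1$, it is three times continuously differentiable in $\gamma$. These derivatives are entire in $x$ and satisfy

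$$|\nabla_\gamma^k\mathcal L(Y,X+\zeta,\gamma)|\le De^{K|\zeta|}\quad(k=1,2,3),\qquad E(D^2\mid Z)\le K,$$

where $D$ is a function of $(Y,X,Z)$. The matrix $\mathcal I(z)$ is $K$-Lipschitz in $z$ and has eigenvalues in $[1/K,K]$.

**A3.** We have $|X|\le K$, $Y\ge0$, $E(Y^2\mid X,Z)\le K$ and $\operatorname{cov}(X\mid Z)\ge K^{-1}I$. The law of $X$ given $Z=z$ is $K$-Lipschitz in $z$ in total variation.

Concavity is used only to select a root of (2.3).

## Appendix B: The weights, and proof of Theorem 2.1

Write $s_k(\omega)=\sum_r\omega_r^k$, and similarly $s_k(\nu)$.

**Lemma B.1.** *(i) $s_1(\omega)=1$, $s_k(\omega)=0$ for $2\le k\le R$, and $|\omega_r|\le4/(R+1)$.*

*(ii) $s_1(\nu)=1$, $s_2(\nu)=1/(2R-1)$, $s_k(\nu)=0$ for odd $k$ with $3\le k\le2R-1$, and $|\nu_r|\le2/(R+1)$.*

*Proof.* (i) The logarithm of the polynomial in (2.2) is $t+O(t^{R+1})$, which gives the power sums. For $|t|\le(R+1)/4$,

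$$\Big|1-e^{-t}\sum_{k\le R}\frac{t^k}{k!}\Big|=\Big|\int_0^t\frac{s^Re^{-s}}{R!}\,ds\Big|\le\frac{|t|^{R+1}e^{|t|}}{(R+1)!}\le\Big(\frac{e^{5/4}}4\Big)^{R+1}<1.$$

So the polynomial has no zero in this disc.

(ii) Comparing coefficients shows that $q=q_R$ satisfies $tq''-2(R+t)q'+2Rq=0$. Hence $y=e^{-t}q=\sum_ky_kt^k$ satisfies $ty''-2Ry'=ty$, that is, $(k+1)(k-2R)y_{k+1}=y_{k-1}$ with $y_{-1}=0$. It follows that $y_1=y_3=\dots=y_{2R-1}=0$ and $y_2=-1/(4R-2)$. Expanding $\log y$ gives the power sums.

The zeros $t_j$ of $q$ are nonzero, so the differential equation makes them simple. Let $t_1$ have the smallest modulus. Evaluating the equation at $t_1$ gives

$$R+t_1=\sum_{j>1}(1-t_j/t_1)^{-1}.$$

Each term has real part at most $1/2$. Thus $\operatorname{Re}t_1\le-(R+1)/2$. ∎

Put $S=\sum_r|U_r|$. Since $E_*e^{S/\sigma}\le2^R$, we have

$$E_*S^k\le2^Rk!\,\sigma^k. \tag{B.1}$$

If $\zeta=\sum_rc_rU_r$ with $|c_r|\le8/R$, then independence and Jensen's inequality give

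$$E_*|\zeta|^4\le C\sigma^4/R^2,\qquad E_*e^{\lambda|\zeta|}\le2^{8\lambda\sigma}\quad\text{for }0\le8\lambda\sigma\le R. \tag{B.2}$$

*Proof of Theorem 2.1.* Let $\zeta=\widetilde W-X=\sum_r\omega_rU_r$. By multilinearity, a joint cumulant of order $k$ of the coordinates of $\zeta$ is $s_k(\omega)$ times the corresponding cumulant of $P$. These vanish for $1\le k\le R$, and hence so do the moments of those orders. This proves unbiasedness in (a).

Conversely, unbiasedness forces $s_1=1$. It also forces $s_k=0$ for $2\le k\le R$, since $P$ can be chosen with a nonzero cumulant of order $k$. Newton's identities then determine the weights.

Let $f_k$ be the homogeneous term of degree $k$ in the expansion of $f$ at $X$. Cauchy's estimate on complex lines gives $|f_k(\zeta)|\le F(e\tau|\zeta|/k)^k$. As $|\zeta|\le4S/R$, (B.1) yields $E_*|f_k(\zeta)|\le F(8e\tau\sigma/R)^k$ for $k>R$. Summing over $k>R$ proves (b).

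For normal $P$ and $R\ge2$, all cumulants of $\zeta$ vanish. Also $\sum_k|f_k(\zeta)|\le Fe^{e\tau|\zeta|}$ is integrable. This proves (c). ∎

## Appendix C: Proof of Theorem 2.2

The following lemma serves all three settings. Let $v^0$ have components $\mathcal B_0$ and $\alpha_j^0=(\theta_0(z_j),\theta_0'(z_j)/J)$.

**Lemma C.1.** *Assume A1, and suppose that:*

1. *On $|\gamma-\gamma_0(Z)|\le1$, the score $\Psi$ and its first two derivatives are continuous and bounded by a variable $\bar D$ with $E(\bar D^2\mid Z)\le C$.*
2. *At $\gamma_0(Z)$, we have $E(\psi\mid Z)=0$, $|E(\Psi\mid Z)|\le\delta$, and $E(|\Psi-\psi|^2+|\nabla\Psi-\nabla\psi|^2\mid Z)\le C\epsilon^2$.*
3. *The matrix $\mathcal I(z)$ is symmetric and $C$-Lipschitz, with eigenvalues in $[1/C,C]$.*

*There are constants $r_0,\epsilon_0>0$ such that, if $\epsilon\le\epsilon_0$, then with probability tending to one (2.3) has exactly one root $\hat v$ with $\|\hat v-v^0\|\le r_0$. It satisfies $\|\hat v-v^0\|\le C\epsilon+o_p(1)$ and (2.4).*

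*Proof.* By condition 2 we may take $\delta\le C\epsilon$. Put $T(z)=\operatorname{diag}\{I,G(z)^{\rm T}\}$, $v_j=(\mathcal B,\alpha_j)$, $\Delta_j=v_j-v_j^0$ and $\pi_j=\operatorname{pr}(Z\in I_j)$. On $I_j$ we have $T(z)v_j^0=\gamma_0(z)+O(J^{-2})$.

For a variable $\xi$, call $(n\pi_j)^{-1}\sum_{i:Z_i\in I_j}\xi_i$ its $j$th average. If $E(|\xi|^2\mid Z)\le C$, this average has variance $O(J/n)$. Its largest deviation from its mean, over all $j$, is then $O_p(Jn^{-1/2})=o_p(1)$.

Let $F_j(v_j)$ be the $j$th average of $T^{\rm T}\Psi(Tv_j)$. The system (2.3) is

$$F(v):=\Big(\sum_j\pi_jF_{j\mathcal B},\,F_{1\alpha},\dots,F_{J\alpha}\Big)=0.$$

With $\Psi$ and $\nabla\Psi$ evaluated at $\gamma_0(Z)$, define

$$N_j=E(T^{\rm T}\mathcal IT\mid Z\in I_j),\qquad \widetilde N_j=-E(T^{\rm T}\nabla\Psi\,T\mid Z\in I_j).$$

The eigenvalues of $N_j$ lie in $[c,C]$, and $\widetilde N_j=N_j+O(\epsilon)$. Let $e_j$ be the centered $j$th average of $T^{\rm T}\Psi$, and let $\chi_j$ be the norm of the centered $j$th average of $T^{\rm T}\nabla\Psi\,T$. With probability tending to one, Taylor's formula gives, for all $j$ and all small $\Delta_j$,

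$$F_j=e_j-\widetilde N_j\Delta_j+\rho_j,\qquad |\rho_j|\le C(\delta+J^{-2}+\chi_j|\Delta_j|+|\Delta_j|^2). \tag{C.1}$$

Likewise $-\nabla F_j=N_j+O(\epsilon+|\Delta_j|)+o_p(1)$, uniformly in $j$.

*Existence.* Let $\mathbf N$ be the linear map obtained from $F$ by replacing each $F_j$ with $N_j\Delta_j$. Eliminating the $\alpha_j$ leaves an average of positive definite Schur complements, so $\mathbf N^{-1}$ is bounded in the maximum norm. For small $r_0$ and $\epsilon_0$, the map $v\mapsto v+\mathbf N^{-1}F(v)$ therefore has Lipschitz constant at most $1/2$ on the ball of radius $r_0$ about $v^0$. Also $\|F(v^0)\|\le C\delta+o_p(1)$. The contraction principle gives the root, its uniqueness and the stated bound.

*Expansion.* Write $|\Delta|_\pi^2=\sum_j\pi_j|\Delta_j|^2$. At the root, $\sum_j\pi_j\Delta_j^{\rm T}F_j=0$, because all $\Delta_j$ have the same $\mathcal B$-component. Insert (C.1) and absorb the last two terms of $\rho_j$. Since $|e|_\pi$ and $|\chi|_\pi$ are $O_p(n^{-1/3})$, we obtain

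$$|\Delta|_\pi=O_p(\delta+n^{-1/3}),\qquad \sum_j\pi_j|\rho_j|=O_p(\delta+n^{-2/3}).$$

Let $L_j=(I,-\widetilde N_{j,\mathcal B\alpha}\widetilde N_{j,\alpha\alpha}^{-1})$, and let $\widetilde S_j$ be the Schur complement of $\widetilde N_{j,\alpha\alpha}$. At the root $\sum_j\pi_jL_jF_j=0$, so

$$\Big(\sum_j\pi_j\widetilde S_j\Big)(\widehat{\mathcal B}-\mathcal B_0)=\sum_j\pi_jL_je_j+O_p(\delta+n^{-2/3}).$$

Since $\mathcal I$ is Lipschitz, $\sum_j\pi_j\widetilde S_j=-\mathcal V+O(\epsilon+J^{-1})$, and $L_jT(z)^{\rm T}=(I,\theta_{\mathcal B}(z))+O(\epsilon+J^{-1})$ on $I_j$. Thus $\sum_j\pi_jL_je_j$ is a centered sample mean of variables that are within $O(\epsilon+J^{-1})$ of $\psi_{\mathcal B}+\theta_{\mathcal B}\psi_\theta$ in $L^2$. This proves (2.4). ∎

*Proof of Theorem 2.2.* By A2 and Cauchy's estimate, replacing $X$ by $X+\zeta$ changes $\psi$ and $\nabla\psi$ by at most $CD|\zeta|e^{K|\zeta|}$. So (B.2) verifies the moment bounds in Lemma C.1 with $\epsilon=\sigma/\sqrt R$, both for $\widetilde W$ and for $\overline W$. For $\widetilde W$, Theorem 2.1 supplies $\delta$. For $\overline W$, take $\delta=C\epsilon$.

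The naive equations thus have an isolated root within $C\epsilon+o_p(1)$ of $v^0$. By concavity it is the unique maximizer. For small $c_0$, the corrected root nearest to it is the one given by the lemma. ∎

## Appendix D: Proofs of Theorems 3.1 and 3.2

Every score $\psi$ in Section 3 has the form $\mathbf Xg(\eta)(Ae^{-\eta/2}-Be^{\eta/2})$. By (3.1), it has conditional mean zero and

$$\mathcal I(z)=E\{\mathbf X\mathbf X^{\rm T}g(\eta_0)e^{\eta_0/2}B\mid Z=z\}.$$

Condition 3 of Lemma C.1 follows from A1 and A3, provided that $g$ is Lipschitz and bounded above and away from zero on the range of $\eta_0$. The naive criterion satisfies A2 with a larger constant, so the root is selected as in Appendix C.

*Proof of Theorem 3.1.* Put $\zeta^\circ=W^\circ-X$ and $\zeta^*=W^*-X$. By Lemma B.1, both are combinations of the $U_r$ with coefficients at most $8/R$ in modulus.

Let $\Xi=|\zeta^\circ|+|\zeta^*|$. The score (3.3) and its first two derivatives are bounded by $C(1+Y)e^{C\Xi}$. The differences $\Psi-\psi$ and $\nabla\Psi-\nabla\psi$ are bounded by $C(1+Y)\Xi e^{C\Xi}$. Hence (B.2) gives the moment bounds in Lemma C.1. It remains to bound the bias.

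Put $\xi=\mathcal B_0^{\rm T}\zeta^\circ/2$. Because the errors are nondifferential, (3.1) gives

$$E(\Psi\mid X,Z,P)=-2e^{\eta_0/2}E(B\mid X,Z)\operatorname{Re}E_*\left[\binom{X+\zeta^*}{1}\sinh\xi\right]. \tag{D.1}$$

We claim that, for odd $k$,

$$E_*\xi^k=0\quad(k\le2R-1),\qquad E_*\zeta^*\xi^k=0\quad(k\le2R-3). \tag{D.2}$$

Expand these moments in cumulants. Every partition has a block containing an odd number $j$ of copies of $\xi$. If this block does not contain $\zeta^*$, its cumulant is zero: for $j=1$ because the errors are centered, and for $j\ge3$ because it has the factor $s_j(\nu)$. If the block contains $\zeta^*$, its cumulant has the factor $s_{j+2}(\nu)$, which is zero since $3\le j+2\le2R-1$. This proves (D.2).

Now $|\xi|\le KS/R$ and $|\zeta^*|\le8S/R$. By (B.1), the remaining terms of the series for $\sinh$ contribute at most

$$C2^R\Big\{\sum_{k\ge2R+1}(K\sigma/R)^k+\sum_{k\ge2R-1}(k+1)(K\sigma/R)^{k+1}\Big\}\le(C\sigma/R)^{2R}.$$

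For normal errors only blocks of size two contribute. When $R\ge2$ we have $s_3(\nu)=0$, so (D.2) holds for every odd $k$. This proves (a).

For (b), add to $\Xi$ the norm of the mean of the $R_1$ held-out errors. The same moment bounds apply. The factor $g(\bar\eta)$ is conditionally independent of the other $R_2$ replicates. It therefore multiplies (D.1) by $E_*g(\bar\eta)$, which is a bounded function of $(X,Z,P)$. Finally, the three choices of $g$ turn the residual in (3.2) into $Y-e^\eta/(1+e^\eta)$, $Y-e^\eta$ and $Ye^{-\eta}-1$. ∎

*Proof of Theorem 3.2.* For the $k$ weights of $q_k$, Lemma B.1 gives $\sum|\nu_r|\le2$ and $\sum|\nu_r|^2\le4/(k+1)$. Hence $|q_k(t)|\le e^{2|t|}$. Moreover,

$$e^{-t}q_k(t)=\prod_r(1+\nu_rt)e^{-\nu_rt}\to1$$

locally uniformly as $k\to\infty$. So $R_*$ exists, and the moment bounds and condition 3 hold uniformly in $R$, as before.

If $R<R_*$, Theorem 2.1(b) bounds the bias by $C\sigma^{R+1}$, which suffices. Otherwise we use the classical Padé remainder formula, obtained by repeated integration by parts:

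$$r_k(\eta):=q_k(-\eta/2)e^\eta-q_k(\eta/2)=\frac{(-1)^k\eta^{2k+1}}{(2k)!}\int_0^1s^k(1-s)^ke^{s\eta}\,ds.$$

It shows that $\psi$ is a polynomial in $X$ of degree at most $k+1=R$, minus $B\mathbf Xr_k(\eta)$. The polynomial is corrected exactly. At $X+\zeta$ and the true parameter, the other term is bounded by

$$\frac{C^R(1+|\zeta|)^{2R}e^{C|\zeta|}}{(2R-2)!}\le(C'/R)^{2R}e^{\tau|\zeta|},\qquad \tau=R/88+C.$$

For small $c_0$ we have $44\tau\sigma\le R$. Theorem 2.1(b) then bounds the bias by $C^RR^{-2R}\sigma^{R+1}$. ∎

## Appendix E: Proof of Theorem 3.3

Take $Z$ uniform and independent of everything else, $\theta_0$ constant, and $X\in[0,1]$. Let $h_0\le\log2$ be a small absolute constant with $1/h_0$ an integer, and put $h=1/\lceil(h_0\sigma)^{-1}\rceil$.

Each replicate is obtained by rounding $X$ at random to one of its two neighbors in a grid of mesh $h$, with probabilities that preserve the mean. The probability of any given vector of replicates is then a product of $R$ hat functions of $X$. It belongs to the space of continuous functions that are polynomials of degree at most $R$ on each cell. Denote this space by $\mathcal S$ for the grid $h\mathbb Z$, and by $\mathcal S'$ for the grid $h(\mathbb Z+1/2)$.

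### E.1. Setting I

Round to $h\mathbb Z$. Let $\phi$ be the rescaled Legendre polynomial of degree $R+1$ on each cell. Then $|\phi|\le1$, and $\phi$ is orthogonal to $\mathcal S$.

Give $X$ the density $1$ or $f=1+\phi/2$. In both cases let $Y$ be binary with $\operatorname{pr}(Y=1,X\in dx)=e^{x-2}dx$. The observed laws coincide, and the first law has slope $1$.

The second slope $\beta$ solves $\mu(\beta)=\bar x$. Here $\mu(\beta)$ is the mean of the density proportional to $e^{\beta x}f(x)$, and $\bar x=1/(e-1)$. Both $\beta$ and the intercept are bounded, because $1/2\le f\le3/2$.

The derivative of order $R+1$ of $(x-\bar x)e^x$ is at least $1$ on $[0,1]$. Rodrigues' formula on each cell therefore gives

$$\int_0^1(x-\bar x)e^x\phi(x)\,dx\ge h^{R+1}\frac{(R+1)!}{(2R+3)!}.$$

Thus $\mu(1)-\bar x\ge\delta_{\rm I}(c)$. Since $0<\mu'\le1/4$, the claim follows.

### E.2. Two inequalities

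**Lemma E.1.** *Let $u=a+be^x$, where $a$ and $b$ are real polynomials of degree at most $R$. Let $I\subset[0,1]$ be an interval of length $h\le h_0$. For $x\in I$,*

$$|u^{(k)}(x)|/k!\le C^Rh^{-k-1}\int_I|u|\qquad(k\le2R+1), \tag{E.1}$$

$$|b'(x)+b(x)/2|\le(CR/h)^{2R}h^{-1}\int_I|u|. \tag{E.2}$$

*Proof.* Put $N=2R+2$, $c_k=u^{(k)}(x)h^k/k!$ and $M=\max_{k<N}|c_k|$. For $k>R$, the number $u^{(k)}(x)$ is a polynomial in $k$ of degree at most $R$. Newton's forward difference formula, based on $k=R+1,\dots,2R+1$, gives

$$|u^{(k)}(x)|\le3^k\max_{j<N}|u^{(j)}(x)|\le3^kN!\,h^{-N}M.$$

Hence $\sum_{k\ge2N}|c_k|\le2(9h)^NM$ when $h\le1/6$.

On a unit interval containing $0$, the coefficients of a polynomial of degree below $2N$ are at most $C_1^N$ times its $L^1$ norm, with $C_1$ absolute. This follows by expanding in Legendre polynomials and applying Cauchy's estimate on the unit disc. Apply it to $\sum_{k<2N}c_ks^k$ on $(I-x)/h$. This gives

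$$M\le C_1^N\Big\{h^{-1}\int_I|u|+2(9h)^NM\Big\}.$$

For small $h_0$ the last term can be absorbed, which proves (E.1).

Write $\partial=d/dx$ and $Q=e^{-x}u^{(R+1)}=(1+\partial)^{R+1}b$. This is a polynomial of degree at most $R$, so

$$b=\sum_{j=0}^R(-1)^j\binom{R+j}{j}\partial^jQ.$$

In $b'+b/2$, the coefficient of $\partial^RQ$ is

$$(-1)^R\left\{\frac12\binom{2R}{R}-\binom{2R-1}{R-1}\right\}=0.$$

Only the terms $\partial^jQ=e^{-x}(\partial-1)^ju^{(R+1)}$ with $j\le R-1$ remain. Therefore $|b'+b/2|\le C^R\max_{k\le2R}|u^{(k)}|$, and (E.2) follows from (E.1). ∎

The cancellation in the last step is what yields the exponent $2R$ in place of $2R+1$.

### E.3. Setting III

Round to $h\mathbb Z$. Let $m=e^x$ and $\widetilde m=e^{\vartheta+(1+d)x}$, where $0<d\le1$. Choose $\vartheta$ so that

$$\Phi(x)=\int_0^xe^{-s/2}\{\widetilde m(s)-m(s)\}\,ds$$

vanishes at $x=1$. Then $|\vartheta|\le d$ and $|\widetilde m-m|+|\Phi|\le Cd$.

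For $a,b\in\mathcal S$, integrate by parts and sum (E.2) over the cells:

$$\Big|\int_0^1b(\widetilde m-m)\Big|=\Big|\int_0^1e^{x/2}(b'+b/2)\Phi\Big|\le Cd\,(CR/h)^{2R}\|a+bm\|_1. \tag{E.3}$$

For $d=\delta_{\rm III}(c)$ with $c$ small, the right side is at most $\frac12\|a+bm\|_1$. The linear functional $a+bm\mapsto\int b(\widetilde m-m)$ is then well defined and has norm at most $1/2$. By the Hahn–Banach theorem it is represented by a function $\phi$ with $|\phi|\le1/2$. This means that

$$\int a(1+\phi)=\int a,\qquad \int bm(1+\phi)=\int b\widetilde m\qquad\text{for all }a,b. \tag{E.4}$$

Define two laws by giving the densities of $X$ on the events $Y=0$ and $Y=1$. In the first law they are proportional to $1+\phi$ and $m(1+\phi)$. In the second they are proportional to $1$ and $\widetilde m$. Taking $a=b=1$ shows that the normalizing constants agree.

Both laws are logistic, with slopes $1$ and $1+d$, and both satisfy A1 and A3. By (E.4), their observed distributions are identical.

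### E.4. Setting II

Round subjects with $Y=0$ to the shifted grid, and those with $Y=1$ to $h\mathbb Z$. Now $a\in\mathcal S'$ and $b\in\mathcal S$. Put $u=a+bm$.

At a knot of $a$, the jump of $a^{(k)}$ equals that of $u^{(k)}$. At a knot of $b$, the jump of $b^{(k)}$ equals that of $(e^{-x}u)^{(k)}$. Apply (E.1) on the half-cells. It bounds the sum of all absolute jumps of $a^{(k)}/k!$ and $b^{(k)}/k!$, for $k\le R$, by $C^Rh^{-R-1}\|u\|_1$.

Expand $a$ and $b$ in truncated powers. This gives polynomials $a_0,b_0$ of degree at most $R$ with

$$\|a-a_0\|_\infty+\|b-b_0\|_\infty\le C^Rh^{-R-1}\|u\|_1.$$

The same bound, with a larger $C$, holds for $\|a_0+b_0m\|_1$. Since $a_0$ and $b_0$ are polynomials on all of $[0,1]$, (E.3) applies to them with mesh $h_0$. Consequently

$$\Big|\int_0^1b(\widetilde m-m)\Big|\le d\,(CR)^{2R}h^{-R-1}\|u\|_1.$$

Take $d=\delta_{\rm II}(c)$ and conclude as in Section E.3. ∎

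## Appendix F: Proof of Theorem 4.1

(a) Let $\lambda$ be a smooth function, to be chosen, and write $\lambda_k=\lambda^{(k)}/k!$. For each $t$ near $[0,1]$, we seek polynomials $a_t,b_t$ of degree at most $R-1$ such that

$$b_t(x)m(x)-a_t(x)=\lambda(x)(x-t)+O(|x-t|^{2R}). \tag{F.1}$$

Write $b_t(x)=\sum_j\beta_j(x-t)^j$. The Taylor coefficients of orders below $R$ determine $a_t$. The others require

$$\sum_{j=0}^{R-1}\beta_jm_{k-j}(t)=\lambda_{k-1}(t),\qquad k=R,\dots,2R-1.$$

This system has determinant $\pm H_R(t)$. By Cramer's rule, $\beta_0$ is a linear combination of $\lambda_{R-1},\dots,\lambda_{2R-2}$, and the last of these has coefficient $H_{R-1}/H_R$. So the requirement $\beta_0(t)=g(t)$ is a nonsingular linear differential equation for $\lambda$. Fix a solution. Then $b_t(t)=g(t)$ and $a_t(t)=g(t)m(t)$.

Form $\widetilde W$ from the first $R-1$ replicates, and put

$$\mathsf a=\operatorname{Re}a_{W_R}(\widetilde W),\qquad \mathsf b=\operatorname{Re}b_{W_R}(\widetilde W).$$

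For $R=1$ the polynomials are constants and $\widetilde W$ is not needed. The first two claims follow by smoothness. By Theorem 2.1(a) and (F.1),

$$E(A\mathsf b-B\mathsf a\mid X,P)=E(B\mid X)\,E_*\{-\lambda(X)U_R+O(|U_R|^{2R})\}=O(\sigma^{2R}).$$

(b) Let $u=a+bm$, with $a,b$ polynomials of degree at most $R$. At any point of $[0,1]$, the derivatives of $u$ of orders $R+1,\dots,2R+1$ determine those of $b$, through a system with determinant a nonzero constant multiple of $H_{R+1}$. The derivatives of order below $N=2R+2$ at one point therefore bound $u^{(N)}$ throughout $[0,1]$.

In the notation of Lemma E.1, the Taylor remainder after $N$ terms is then at most $ChM$ on an interval of length $h$. The same absorption argument proves (E.1) for small $h$, with a constant depending on $m$ and $R$.

In the expression for $b$ given by this system, $u^{(2R+1)}/(2R+1)!$ has coefficient $H_R/H_{R+1}\ne0$. Hence there is a continuous function $\ell$, not depending on $a$ or $b$, such that $b'-\ell b$ involves only derivatives of $u$ up to order $2R$. For $a,b\in\mathcal S$ with $h=1/\lceil1/\sigma\rceil$, it follows that

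$$\|b'-\ell b\|_1\le Ch^{-2R}\|a+bm\|_1.$$

Put $\Gamma(x)=\exp\int_0^x\ell$, and choose $\kappa$ so that $\int_0^1\Gamma(\kappa\widetilde m-m)=0$. Then $\|\kappa\widetilde m-m\|_\infty\le Cc\sigma^{2R}$. Since $(b/\Gamma)'=(b'-\ell b)/\Gamma$, integration by parts gives

$$\Big|\int_0^1b(\kappa\widetilde m-m)\Big|\le Cc\,\|a+bm\|_1.$$

For small $c$, the construction of Section E.3 completes the proof. ∎
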